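\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks
\begin{document}
\title{Exact Stability Regions of Hierarchical AoII over Collision Channels with Private Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine when a decentralized protocol can keep the average of an exponentially growing hierarchical Age of Incorrect Information (AoII) finite. We consider $M$ sources with exponential transmission times and a common clock on a noisy collision channel. Two kinds of private feedback are studied: 1). A source learns only its own deliveries; 2). It also learns when its own transmissions are lost. In the first case, we obtain the exact stability region over all protocols for every $M$. With delivery rate $c$ and growth constants $k_1\geqslant\dots\geqslant k_M$, the region is $k_1+k_2/2+\dots+k_M/M<c$. Closed forms are also given for unequal channels, for faster ageing during collisions, and for slotted remote estimation. In the second case, for equal channels and growth constants unaffected by collisions, we give an outer bound for every $M$ and prove that it is exact for two sources. If the growth constants are also equal, the critical constant is asymptotic to $\mu\ln(1/p_e)/\ln(M/p_e)$ as $M\to\infty$, uniformly in the error probability $p_e\in(0,1)$, where $\mu$ is the service rate. Without a common clock, boundedness uniform in the switch-on times forces this constant down to $O(\ln^2M/M)$ for fixed $\mu$ and $p_e$.
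\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} freshness of status updates is commonly measured by the Age of Information (AoI), the time since the newest delivered update was generated. One line of research computes the average age of a given system, often through Stochastic Hybrid Systems (SHSs) \cite{yates19,yates20,maatouk23}. Another designs access policies that make this average small \cite{kaul17,chen22}. The Age of Incorrect Information (AoII) \cite{maatouk20} refines AoI by charging a penalty only while the monitor holds the wrong content.

Xu et al.\ \cite{xu24} introduced the hierarchical AoII, which stays at zero, grows linearly or grows exponentially according to the severity of the mismatch. Under exponential growth, the average can be infinite even though every mismatch is eventually repaired. For Poisson-triggered transmissions, they gave stability conditions for one source on a noisy channel and sufficient conditions for two sources on a collision channel. They regarded $M\geqslant3$ sources as intractable by their method.

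Such conditions test one fixed protocol. When the test fails, it does not tell whether the protocol or the channel is at fault. We therefore ask which growth constants a shared channel can sustain under the best decentralized protocol. Two bodies of work come closest to this question.

1) In remote estimation, packet losses limit how unstable a plant may be \cite{sinopoli04}. Liu et al.\ \cite{liu21} found a necessary and sufficient condition for many plants served by a central scheduler. It involves only the most unstable plant. We show that, with private acknowledgements, every source enters the condition.

2) In radio networks, isolating one member of an unknown set of contenders costs a logarithmic factor. This goes back to the Decay protocol \cite{bgi92} and the lower bounds in \cite{ablp91,ffm06}, and it reappears in unique coverage \cite{demaine08}. Bender et al.\ \cite{bender26} recently proved that the best efficiency of $n$ players against an adversarial scheduler is $\Theta(1/\log n)$, and is $O(\log n/n)$ without a global clock and shared randomness. The effect of a clock on latency is studied in \cite{cai26}. We borrow two ideas from this literature: following each user along the history in which it never succeeds, and averaging over all scales of contention. Those results hold up to constant factors and do not concern stability. Our system has no adversary, its sources remain forever, and we seek the exact boundary for unequal sources.

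Our main contributions are as follows.

$\bullet$ For sources with a common clock that learn only their own deliveries, Theorem \ref{t1} gives a necessary and sufficient condition for a finite average AoII. It holds for every $M$ and every monotone interference model, and it covers protocols with unlimited memory and shared randomness.

$\bullet$ We solve this condition in closed form on the collision channel. Theorem \ref{t2} treats unequal channels. For $M$ equal sources with delivery rate $c$, the critical growth constant is $c/H_M$, where $H_M=\sum_{m\leqslant M}1/m$. Fixed time division reaches only $c/M$. Theorem \ref{t3} treats the collision-dependent hierarchy of \cite{xu24} on equal channels.

$\bullet$ Corollary \ref{c1} gives the exact condition for remote estimation of $M$ unstable scalar plants over a slotted collision channel, under access rules that do not read the plant states.

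$\bullet$ When losses are also reported, channels are equal and collisions do not change the growth constants, Theorem \ref{t4} gives the exact region for two sources and the sharp asymptotic threshold for many equal sources. Theorem \ref{t5} shows that the logarithmic threshold needs a common clock, if the AoII is to be bounded uniformly in the switch-on times.

\section{System Model}\label{II}
We first describe the sources, the channel and the admissible protocols. We then define the AoII and give two stability criteria. Throughout, $[m]=\{1,\dots,m\}$.

\subsection{Model Assumptions}
\subsubsection{Content Changes}
The content of source $j\in[M]$ changes at the points of a Poisson process of rate $\nu_j>0$, which corresponds to $p\lambda$ in \cite{xu24}. It never returns to an earlier value. At time $0$, the monitor holds the correct content of every source.

\subsubsection{Transmission Through the Shared Channel}
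Let $A(t)\subseteq[M]$ be the set of sources that are \emph{on}, i.e., transmitting, at time $t$. A source may start or abort a transmission at any time. It always sends its latest content, preempting older content if necessary. If it stays on after a transmission ends, the next one starts at once.

Transmission times are exponential. Source $j$ has a Poisson process of \emph{channel points} of rate $\mu_j$, each carrying a uniform mark in $(0,1]$. All Poisson processes and marks are independent. If $j$ is on at one of its channel points $t$, its transmission ends. The update is \emph{delivered} if the mark is at most $c_j(A(t))/\mu_j$, and is \emph{lost} otherwise.

The delivery rates $c_j(A)\in[0,\mu_j]$ vanish for $j\notin A$. Interference never helps, that is,
\begin{equation}\label{mono}
c_j(A')\leqslant c_j(A)\quad\text{for } j\in A\subseteq A'.
\end{equation}
We write $c(A)=\sum_jc_j(A)$. The main example is the \emph{noisy collision channel},
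\begin{equation}\label{coll}
c_j(A)=c_j\,\ind\{A=\{j\}\},\qquad c_j>0.
\end{equation}
Here $c_j/\mu_j$ is the probability of correct decoding. This model combines the noisy channel of \cite{xu24} with its collision case 1). Condition \eqref{mono} also allows capture and multi-packet reception.

\subsubsection{Feedback and Protocols}
In an \emph{ACK protocol}, whether $j$ is on at time $t$ is a measurable function of: i). The time $t$; ii). An independent random seed shared by all sources; iii). The content changes of all sources before $t$; iv). The times of the deliveries of $j$ before $t$. In an \emph{ACK/NACK protocol}, it may also depend on the times of the losses of $j$ before $t$. The Poisson-triggered access of \cite{xu24} belongs to the second class.

No source senses the channel or hears the feedback of another source. Items ii) and iii) only strengthen the impossibility results, since the protocols that attain our regions use neither. We denote by $\mathcal F_s$ the $\sigma$-field generated by the seed and by all points and marks up to time $s$.

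\subsection{Basic Settings of Hierarchical AoII}
\begin{definition}[Hierarchical AoII, after \cite{xu24}]
Source $i$ is \emph{matched} at time $0$ and after each of its deliveries, and then $x_i=0$. A content change makes a matched source \emph{mismatched}. A further change, or a loss of its own, makes it \emph{urgent} until its next delivery. Between deliveries, $x_i$ is continuous and
\begin{equation}\label{flow}
\dot x_i=\begin{cases}0,&\text{matched},\\ 1,&\text{mismatched},\\ k_i(A(t))\,x_i,&\text{urgent}.\end{cases}
\end{equation}
The growth constants satisfy $0<k_i(A)\leqslant k_i(A')$ for $A\subseteq A'$.
\end{definition}

Hierarchy Schemes 2 and 3 of \cite{xu24} both have this form. A \emph{mismatch} of source $i$ is a maximal interval in which it is not matched. We write $k_-$ and $k_+$ for the smallest and largest growth constants.

\subsection{Stability Analysis - Fundamentals}
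\begin{definition}[Stability]
A protocol is \emph{stable} if
\[
\limsup_{T\to\infty}\frac1T\int_0^T\sum_i\E[x_i(t)]\dd t<\infty.
\]
\end{definition}

The factor by which an urgent AoII is carried from time $s$ to time $t$ is
\[
Z_i(s,t)=\ind\{i\text{ has no delivery in }(s,t]\}\,e^{\int_s^tk_i(A(u))\dd u}.
\]

\begin{lemma}\label{l1}
An ACK/NACK protocol is unstable if there is $\delta>0$ such that $\sum_i\E[Z_i(s,t)\mid\mathcal F_s]\geqslant\delta$ almost surely for all $0\leqslant s<t$.
\end{lemma}

For the opposite direction, we build protocols from blocks. A \emph{block rule} of length $W$ tells each participating source when to be on. It uses only the time within the block and the feedback of that source within the block. The other sources stay off. The set $S$ of participants is unknown to the sources, and $\E_S$ denotes expectation when this set is $S$.

\begin{lemma}\label{l2}
Suppose that a block rule satisfies
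\begin{equation}\label{block}
\E_S\Big[\ind\{\text{no delivery in the block}\}\,e^{\int_0^Wk_i(A(u))\dd u}\Big]<1
\end{equation}
for all $i\in S\subseteq[M]$. Then some protocol with the same kind of feedback has $\sup_t\sum_i\E[x_i(t)]<\infty$.
\end{lemma}

The protocol groups blocks into long frames, and a source leaves the frame after a block in which it delivers. The proofs of both lemmas appear in Appendix \ref{aA}.

\section{Stability Analysis under ACK Feedback}\label{III}
In this section, we characterize the stability region of ACK protocols and then evaluate it on the collision channel.

\subsection{The General Stability Region}
\begin{theorem}\label{t1}
A stable ACK protocol exists if and only if there is a probability distribution $\pi$ on the subsets of $[M]$ such that
\begin{equation}\label{region}
\sum_A\pi(A)\,k_i(A\cap S)<\sum_A\pi(A)\,c(A\cap S)
\end{equation}
for all $i\in S\subseteq[M]$. In that case, a deterministic protocol keeps $\sum_i\E[x_i(t)]$ bounded in $t$.
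\end{theorem}

The proof appears in Appendix \ref{aB}. To interpret \eqref{region}, let $S$ be the set of sources caught in a long outage. They cannot tell which other sources have recovered, so one schedule must serve every possible $S$. The right-hand side counts the deliveries of \emph{all} members of $S$, because each delivery shrinks $S$, and this can happen only $M-1$ times before $i$ itself is served. The region does not depend on the change rates $\nu_j$.

\subsection{Closed Form over the Collision Channel}
Let $T_1,\dots,T_M$ be independent exponential variables with rates $c_1,\dots,c_M$. Put $h_0=0$ and
\[
h_m=\E\max_{j\leqslant m}T_j=\int_0^\infty\Big[1-\prod_{j\leqslant m}(1-e^{-c_jt})\Big]\dd t.
\]

\begin{theorem}\label{t2}
Consider the channel \eqref{coll} with $k_i(A)=k_i$, and number the sources so that $k_1\geqslant\dots\geqslant k_M$. A stable ACK protocol exists if and only if
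\begin{equation}\label{het}
\sum_{m=1}^Mk_m(h_m-h_{m-1})<1.
\end{equation}
When $c_j=c$ for all $j$, this condition is
\begin{equation}\label{harm}
k_1+\frac{k_2}{2}+\dots+\frac{k_M}{M}<c.
\end{equation}
\end{theorem}

The proof appears in Appendix \ref{aC}. Two benchmarks help to place \eqref{harm}. If each source owns a fixed share of every unit interval, Lemmas \ref{l1} and \ref{l2} show that stable shares exist exactly when $\sum_mk_m<c$. If a scheduler knew $S$, it could switch on one participant per block, and the proof of Lemma \ref{l2} would need only $k_1<c$. For equal constants $k$, time division thus supports fewer than $c/k$ sources, while private acknowledgements support a number of order $e^{c/k}$.

Theorem \ref{t2} also settles the slotted channel. There, a source that is alone in a slot is delivered with probability $1-\epsilon_j\in(0,1)$, independently across slots, and a collision delivers nothing. Each source acts on the slot index, a shared seed and its own earlier deliveries. Reporting losses adds no information in this model. Let $\Delta_j(n)$ be the number of slots since the last delivery of $j$, measured at the end of slot $n$, with $\Delta_j(0)=0$.

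\begin{corollary}\label{c1}
Let $k_1\geqslant\dots\geqslant k_M>0$. Some slotted protocol has a finite long-run average of $\sum_j\E[e^{k_j\Delta_j(n)}]$ if and only if \eqref{het} holds with $c_j=\ln(1/\epsilon_j)$.

In particular, let source $j$ send the state of a scalar plant $z_j(n+1)=a_jz_j(n)+\xi_j(n)$, with known initial state, independent standard Gaussian noises and $|a_1|\geqslant\dots\geqslant|a_M|>1$. Suppose that access decisions do not read the plant states, that the monitor propagates the last delivered state, and that $\epsilon_j=\epsilon$. A finite average mean-square error is achievable if and only if
\begin{equation}
\epsilon\prod_{m=1}^M|a_m|^{2/m}<1.
\end{equation}
\end{corollary}

The derivation is also in Appendix \ref{aC}. For $M=1$, we recover the classical condition $\epsilon a_1^2<1$ of \cite{sinopoli04}.

\subsection{Closed Form under Hierarchy Scheme 3}
In Hierarchy Scheme 3 of \cite{xu24}, an urgent source ages faster while its own transmission collides. For $M$ sources, this reads
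\begin{equation}\label{s3}
k_i(A)=k_i+d\,\ind\{i\in A,\ |A|\geqslant2\},\qquad d\geqslant0.
\end{equation}
The two growth constants of that scheme are $k_i$ and $k_i+d$.

\begin{theorem}\label{t3}
Consider the channel \eqref{coll} with $c_j=c$, and the hierarchy \eqref{s3} with $k_1\geqslant\dots\geqslant k_M$. A stable ACK protocol exists if and only if
\begin{equation}\label{sur}
\sum_{m=1}^M\frac{c+d}{mc+d}\,k_m<c.
\end{equation}
\end{theorem}

The proof appears in Appendix \ref{aD}. As $d$ grows from $0$ to $\infty$, the region shrinks from \eqref{harm} to the time-division region. For every finite $d$ and $M\geqslant2$, it is strictly larger than the latter.

\begin{remark}
Theorems \ref{t2} and \ref{t3} also hold in collision case 2) of \cite{xu24}, where any overlap destroys both updates. The necessity proof uses the mark condition only as a requirement for delivery. For sufficiency, let the participants restart their transmissions whenever the scheduled set changes.
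\end{remark}

\subsection{Average AoII under Light Traffic}
The long frames of Lemma \ref{l2} give a finite average, but it may be very large. When contents change slowly, frames can be dropped and the average can be bounded explicitly.

\begin{proposition}\label{p1}
In the setting of Theorem \ref{t2}, let $\sigma=1/h_M$, $\Lambda=\sum_j\nu_j$ and $\theta=(\sqrt\sigma-\sqrt\Lambda)^2$. Suppose that $\Lambda\leqslant\sigma/4$ and $k_1<\theta$. For every $\varepsilon>0$, some ACK protocol in which each source reads only its own content satisfies
\begin{equation}\label{light}
\sup_t\sum_{i=1}^M\E[x_i(t)]\leqslant\frac{\Lambda}{\theta(\theta-k_1)}+\varepsilon.
\end{equation}
\end{proposition}

The proof appears in Appendix \ref{aE}. For equal sources, $\theta$ approaches the critical constant $c/H_M$ as $\Lambda\to0$.

\section{Stability Analysis under ACK/NACK Feedback}\label{IV}
In unslotted time, the times of losses carry information. A lone source loses updates more slowly than a colliding one, so it can test statistically whether it is alone. In this section, we measure the value of that information. We assume throughout the channel \eqref{coll} with $\mu_j=\mu$ and $c_j=p_c\mu$, where $p_e=1-p_c\in(0,1)$. We also assume $k_i(A)=k_i$ with $k_1\geqslant\dots\geqslant k_M$, and we put $\ell=\ln(1/p_e)$.

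\subsection{Stability Conditions with a Common Clock}
\begin{theorem}\label{t4}
Under the assumptions of this section:

(i). If a stable ACK/NACK protocol exists, then
\begin{equation}\label{outer}
\sum_{m=1}^Mk_m\ln\frac{m}{m-p_c}<\mu p_c\ell.
\end{equation}

(ii). For $M=2$, condition \eqref{outer} is also sufficient.

(iii). Let $\kappa_M$ be the supremum of the $k$ for which $k_1=\dots=k_M=k$ admits a stable ACK/NACK protocol. For $M\geqslant3$,
\begin{equation}\label{asym}
\frac{\mu\ell\,(1-1/\ln M)}{\ln(M/p_e)+\ln\ln M}\leqslant\kappa_M\leqslant\frac{\mu\ell}{\ln(M/p_e)-1}.
\end{equation}
Hence $\kappa_M\sim\mu\ln(1/p_e)/\ln(M/p_e)$ as $M\to\infty$, uniformly in $p_e$.
\end{theorem}

The proof appears in Appendix \ref{aF}. The block rule behind (iii) is simple. All participants start one transmission together, and each turns off when its own transmission ends. The last to finish is then alone, as in Decay \cite{bgi92}.

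\begin{remark}
On a noiseless channel, this block has no delivery with probability at most $Me^{-\mu W}$. By Lemma \ref{l2}, every $k<\mu$ is then sustainable for every $M$. On a noisy channel with a scheduler, every $k<p_c\mu$ is sustainable for every $M$. Thus noise and collisions, which \cite{xu24} treats separately, drive $\kappa_M$ to zero only when they act together.
\end{remark}

\subsection{Stability Conditions without a Common Clock}
Suppose now that source $j$ is switched on at a time $\tau_j\geqslant0$. Until then it is off and matched, and its Poisson processes start at $\tau_j$. A protocol is \emph{clock-free} if the action of $j$ depends only on its index, its local time $t-\tau_j$, an independent private seed, and its own changes, deliveries and losses recorded in local time.

\begin{theorem}\label{t5}
Let $M\geqslant5$ and $k_1=\dots=k_M=k$. If a clock-free protocol keeps $\sum_i\E[x_i(t)]$ bounded uniformly in $t$ and in $(\tau_1,\dots,\tau_M)$, then
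\begin{equation}
k\leqslant\mu\ell\,\frac{(1+\ln M)\ln M}{M-2}.
\end{equation}
\end{theorem}

The proof appears in Appendix \ref{aG}. With a common clock, the protocols of Lemma \ref{l2} meet this uniform requirement if a new source joins at the next frame.

\section{Numerical Results}
Table \ref{tab} evaluates the closed forms for equal sources with $\mu=1$ and $p_e=0.2$, so that $c=0.8$. Its last row is exact for $M=2$ and is an upper bound otherwise.

\begin{table}[htbp]
\caption{Critical Growth Constants}\label{tab}
\centering
\begin{tabular}{lcccc}
\toprule
$M$&$2$&$10$&$100$&$1000$\\
\midrule
Fixed time division&0.400&0.080&0.008&0.0008\\
ACK, $d=c$&0.480&0.198&0.095&0.062\\
ACK, $d=0$&0.533&0.273&0.154&0.107\\
ACK/NACK, bound \eqref{outer}&0.607&0.382&0.247&0.183\\
\bottomrule
\end{tabular}
\end{table}

Two examples with $d=0$ show the size of the gain.

1). At $k=0.1$, time division can stabilize $7$ sources. The best ACK protocol can stabilize $1673$, the largest $M$ with $H_M<8$.

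2). Take $M=1000$, $k=0.02$ and $\Lambda=0.01$. Time division has an infinite average. By \eqref{light}, the expected AoII summed over all sources can be kept below $6.2$.

\section{Discussions and Conclusions}
We have determined the growth constants that private acknowledgements and a common clock can sustain, for any number of sources. No SHS matrix has to be inverted, because stability is decided by long outages, during which the affected sources receive no acknowledgement. Three questions are not settled here.

i). For ACK/NACK protocols with $M\geqslant3$, we do not know whether \eqref{outer} is sufficient.

ii). Theorem \ref{t5} is only an upper bound, and we do not determine the clock-free threshold.

iii). We do not find the smallest average AoII inside the region. Our schedules may also use up to $2^M$ sets per block, and Proposition \ref{p1} relies on fast switching.

\appendices
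\section{Proofs of Lemmas \ref{l1} and \ref{l2}}\label{aA}
Both proofs use the bound $\dot x_i\leqslant1+k_i(A(t))x_i$, which follows from \eqref{flow}.

\subsubsection{Proof of Lemma \ref{l1}}
Suppose that the protocol is stable. By Markov's inequality, there is $K$ such that $\Pr[\sum_ix_i(s)\leqslant K]$ has lower time average at least $1/2$.

Let $b>0$ be the probability that a unit interval contains no channel point and at least two changes of every source. Put $K'=(K+1)e^{k_+}$. Let $V_s$ be the event that every source is urgent at time $s$ with $x_i(s)\leqslant K'$. By independent increments,
\[
\Pr[V_{s+1}]\geqslant b\Pr\Big[\sum_ix_i(s)\leqslant K\Big].
\]
So $\Pr[V_s]$ has lower time average at least $b/2$.

Let $U_s\in\mathcal F_s$ be the event that $V_s$ holds, every current mismatch began in $[s-L,s]$, and every $x_i(s)\geqslant\varepsilon$. We choose $L$ and $\varepsilon$ so that $V_s\setminus U_s$ is unlikely.

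Superpose all the Poisson processes, with total rate $R$, and let $g(u)$ be the gap from a point $u$ to the next point. For any function $f\geqslant0$, the expected number of points with $g(u)\leqslant f(u)$ is at most $R^2\int f$. On $V_s$, consider a source whose mismatch began at $u$ and whose linear phase lasted for a time $w$. Then $g(u)\leqslant w$ and
\[
w\leqslant we^{k_-(s-u-w)}\leqslant x_i(s)\leqslant K'.
\]
Hence $g(u)\leqslant K'e^{k_-K'}e^{-k_-(s-u)}$ and $g(u)\leqslant x_i(s)$. We use the first bound when $u<s-L$. We use the second when $u\geqslant s-L$ and $x_i(s)<\varepsilon$. This gives
\[
\Pr[V_s\setminus U_s]\leqslant R^2\big(K'e^{k_-(K'-L)}/k_-+L\varepsilon\big).
\]
Choose $L$, and then $\varepsilon$, to make this at most $b/4$. Then $\int_0^t\Pr[U_s]\dd s\geqslant bt/5$ for all large $t$.

If $i$ is not matched at time $t$, let $u_i(t)$ be the start of its mismatch. Otherwise put $u_i(t)=t$. For $s<t$,
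\[
x_i(t)\,\ind\{u_i(t)\leqslant s\leqslant u_i(t)+L\}\geqslant\varepsilon\,\ind\{U_s\}Z_i(s,t).
\]
Sum over $i$, take expectations and integrate over $s\in[0,t]$. For large $t$, we obtain $L\sum_i\E[x_i(t)]\geqslant\varepsilon\delta bt/5$. This contradicts stability.

\subsubsection{Proof of Lemma \ref{l2}}
Let $\varphi<1$ be the largest left-hand side in \eqref{block}. Divide time into frames of $n\geqslant M$ blocks, and put $F=nW$. A source participates in a block if it has had no delivery in the earlier blocks of the frame.

If $i$ has no delivery in a frame, it participates in every block. Each block with a delivery removes another participant, so some set of $M$ blocks contains all deliveries of the frame. We sum over these sets and condition on the blocks one at a time. This gives
\[
\E[Z_i(0,F)]\leqslant\binom nMe^{k_+WM}\varphi^{n-M},
\]
which is at most $1/2$ for large $n$. The factors $Z_i(mF,mF+F)$ have this same law and are independent of $\mathcal F_{mF}$. Moreover,
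\begin{equation}\label{rec}
x_i(mF+F)\leqslant Z_i(mF,mF+F)\,x_i(mF)+Fe^{k_+F}.
\end{equation}
Thus $\E[x_i(mF)]\leqslant2Fe^{k_+F}$ for all $m$. Inside the frame, $x_i(t)\leqslant(x_i(mF)+F)e^{k_+F}$, which completes the proof.

\section{Proof of Theorem \ref{t1}}\label{aB}
\subsubsection{Proof of Necessity}
Suppose that no $\pi$ satisfies \eqref{region}, and take any ACK protocol. Fix $s<t$. Let $\mathcal G$ be generated by $\mathcal F_s$ and all content changes. For $u\in(s,t]$, let $A^*(u)$ be the set of sources that would be on at $u$ if they had no delivery in $(s,u)$. The path $A^*$ is $\mathcal G$-measurable, while the marked channel points after $s$ are independent of $\mathcal G$.

For a set $S$, let $D_S$ be the event that no $j\in S$ has a channel point $u\in(s,t]$ with mark at most $c_j(A^*(u)\cap S)/\mu_j$. Then
\[
\Pr[D_S\mid\mathcal G]=\exp\Big(-\int_s^tc(A^*(u)\cap S)\dd u\Big).
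\]
On $D_S$, no member of $S$ has a delivery in $(s,t]$. Indeed, at the first such delivery, say by $j$ at time $u$, we would have $A(u)\cap S=A^*(u)\cap S$. By \eqref{mono}, its mark would be at most $c_j(A^*(u)\cap S)/\mu_j$, which $D_S$ excludes.

It follows that $A(u)\supseteq A^*(u)\cap S$ throughout $(s,t]$ on $D_S$. Since $k_i(\cdot)$ is monotone, for all $i\in S$,
\[
\ln\E[Z_i(s,t)\mid\mathcal G]\geqslant\int_s^t(k_i-c)(A^*(u)\cap S)\dd u.
\]
Let $\pi(A)$ be the fraction of $(s,t]$ during which $A^*=A$. This distribution violates \eqref{region} for some pair $(i,S)$, and for that pair the integral is nonnegative. Hence $\sum_i\E[Z_i(s,t)\mid\mathcal G]\geqslant1$. By Lemma \ref{l1}, the protocol is unstable.

\subsubsection{Proof of Sufficiency}
Split a block of length $1$ into intervals of lengths $\pi(A)$. During the interval of $A$, the participants in $A$ are on. The left-hand side of \eqref{block} equals
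\[
\exp\Big(\sum_A\pi(A)(k_i-c)(A\cap S)\Big)<1,
\]
so Lemma \ref{l2} applies.

\section{Proofs of Theorem \ref{t2} and Corollary \ref{c1}}\label{aC}
For nonempty $A\subseteq[m]$, define
\[
y_m(A)=\int_0^\infty\Pr\big[\{j\leqslant m:T_j>t\}=A\big]\dd t,
\]
and put $y_m(A)=0$ for all other $A$. The total mass of $y_m$ is $h_m$. If $B=S\cap[m]$ is nonempty, then
\begin{align}
&\sum_Ay_m(A)\,c(A\cap S)\notag\\
&\quad=\int_0^\infty\sum_{j\in B}c_je^{-c_jt}\prod_{l\in B\setminus\{j\}}(1-e^{-c_lt})\dd t=1,\label{iso}
\end{align}
because the integrand is the density of $\max_{j\in B}T_j$. Let $K$ be the left-hand side of \eqref{het}. With $k_{M+1}=0$, we also have $K=\sum_m(k_m-k_{m+1})h_m$.

\subsubsection{Proof of Necessity}
Multiply \eqref{region} for the pair $(\min S,S)$ by $y_M(S)$, and sum over nonempty $S$. The sets with $\min S\leqslant m$ have $y_M$-mass $h_m$, so the left-hand sides sum to $K$. By \eqref{iso} with the roles of $A$ and $S$ exchanged, the right-hand sides sum to $1-\pi(\emptyset)$. Therefore $K<1$.

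\subsubsection{Proof of Sufficiency}
The measure $\pi=K^{-1}\sum_m(k_m-k_{m+1})y_m$ is a probability distribution. For $i\in S$, identity \eqref{iso} applies to every $m\geqslant i$. Hence $\sum_A\pi(A)c(A\cap S)\geqslant k_i/K$, which exceeds $k_i$ when $K<1$. For equal rates, $h_m=H_m/c$, which gives \eqref{harm}.

\subsubsection{Derivation of Corollary \ref{c1}}
Take the continuous model with $\mu_j=c_j=\ln(1/\epsilon_j)$ and $\nu_j=1$. Run a slotted protocol in it by keeping each transmitting source on for a whole unit slot. Call the slot a delivery of $j$ if it contains at least one delivery of $j$. A lone source then succeeds with probability $1-\epsilon_j$, so this ACK protocol reproduces the slotted system.

For $t\in(n,n+1]$, a current mismatch of $j$ has lasted at most $\Delta_j(n)+2$. Hence $x_j(t)\leqslant e^{k_j(\Delta_j(n)+2)}/k_j$. A finite slotted average therefore implies stability, and so \eqref{het}.

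Conversely, the inequalities \eqref{region} are strict, so $\pi$ can be taken rational. Stretch the block of Appendix \ref{aB} until all its intervals have integer lengths. Then \eqref{block} still holds, and the protocol of Lemma \ref{l2} is slotted. The quantity $e^{k_j\Delta_j}$ obeys the recursion \eqref{rec}, so its mean is bounded.

Finally, given the delivery history, the mean-square error of plant $j$ is $(a_j^{2\Delta_j}-1)/(a_j^2-1)$. The last claim is thus \eqref{harm} with $k_j=2\ln|a_j|$ and $c=\ln(1/\epsilon)$.

\section{Proof of Theorem \ref{t3}}\label{aD}
Put $\beta=d/c$, $v_m=(1+\beta)/(m+\beta)$ and $K=\sum_mk_mv_m$, so that \eqref{sur} reads $K<c$. Condition \eqref{region} becomes
\begin{equation}\label{G}
k_i<c\sum_A\pi(A)G_{i,S}(A)\quad\text{for all }i\in S,
\end{equation}
where
\[
G_{i,S}(A)=\ind\{|A\cap S|=1\}-\beta\,\ind\{i\in A,\ |A\cap S|\geqslant2\}.
\]

\subsubsection{Proof of Necessity}
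Write $(z)_n=z(z+1)\cdots(z+n-1)$, with $(z)_0=1$. To a set $S$ with $\min S=m$, assign the positive weight
\begin{align*}
y(S)={}&\frac{(1+\beta)_{m-1}}{(m-1)!}\int_0^1a^{|S|-1+\beta}(1-a)^{M-|S|}\dd a\\
&+\frac{\beta}{m+\beta}\,\ind\{|S|=1\}.
\end{align*}
Sum the first term over the sets with minimum $m$ that contain $r$ prescribed elements larger than $m$. By the binomial theorem and the beta integral, the result is
\[
g_m(r)=\frac{(1+\beta)_{m-1}}{(r+1+\beta)_m}.
\]
Since $g_m(0)=1/(m+\beta)$, the second term adds $\beta g_m(0)$ to the weight of $\{m\}$. The sets with minimum $m$ therefore have total weight $v_m$.

We claim that
\begin{equation}\label{dual}
\sum_Sy(S)\,G_{\min S,S}(A)=\ind\{A\neq\emptyset\}.
\end{equation}
By inclusion and exclusion, for $i\in S$, the value $G_{i,S}(A)$ equals
\[
\sum_{\emptyset\neq B\subseteq A\cap S}(-1)^{|B|-1}\big(|B|+\beta\,\ind\{i\in B,\ |B|\geqslant2\}\big).
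\]
Fix $B\subseteq A$ with $|B|=b\geqslant1$ and $\min B=m$. In the left-hand side of \eqref{dual}, its term is $(-1)^{b-1}$ times
\begin{equation}\label{coef}
b\sum_{n<m}g_n(b)+(b+\beta)\,g_m(b-1).
\end{equation}
For $b=1$, the part $\beta g_m(0)$ comes from the extra weight of $\{m\}$. Let $P_n=(1+\beta)_{n-1}/(b+1+\beta)_{n-1}$. Then
\[
b\,g_n(b)=P_n-P_{n+1},\qquad(b+\beta)g_m(b-1)=P_m.
\]
So \eqref{coef} telescopes to $P_1=1$. Summing $(-1)^{|B|-1}$ over nonempty $B\subseteq A$ proves \eqref{dual}. Now multiply \eqref{G} for $(\min S,S)$ by $y(S)$ and sum over $S$. This yields $K<c$.

\subsubsection{Proof of Sufficiency}
For nonempty $A\subseteq[m]$, put
\[
\pi_m(A)=(1+\beta)\int_0^1a^{|A|-1}(1-a)^{m-|A|+\beta}\dd a.
\]
For $j\in B\subseteq[m]$, the sets with $A\cap B=\{j\}$ have mass
\[
(1+\beta)\int_0^1(1-a)^{|B|-1+\beta}\dd a=v_{|B|}.
\]
Taking $B=[j]$ for each $j\leqslant m$ shows that $\pi_m$ has total mass $v_1+\dots+v_m$. If $i\in S$, $i\leqslant m$ and $n=|S\cap[m]|$, then
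\[
\sum_A\pi_m(A)G_{i,S}(A)=nv_n-\beta(v_1-v_n)=1.
\]
If $i>m$, this sum is nonnegative. Hence the probability distribution $\pi=K^{-1}\sum_m(k_m-k_{m+1})\pi_m$ satisfies $\sum_A\pi(A)G_{i,S}(A)\geqslant k_i/K$. This gives \eqref{G} when $K<c$.

\section{Proof of Proposition \ref{p1}}\label{aE}
Use blocks of length $W$, split in the proportions $\pi=y_M/h_M$ of Appendix \ref{aC}. A source participates if it is not matched at the start of the block. By \eqref{iso}, a block with at least one participant has no delivery with probability $e^{-\sigma W}$.

Let $N_n$ count the sources that are not matched at time $nW$. Let $B_n$ indicate a delivery in the following block, and let $C_n$ count the content changes in that block. Then $N_{n+1}\leqslant N_n-B_n+C_n$. Given the past, $C_n$ is Poisson with mean $\Lambda W$ and is independent of $B_n$.

Put $z=\sqrt{\sigma/\Lambda}\geqslant2$. On $\{N_n\geqslant1\}$, we have $\E[z^{N_{n+1}}\mid\mathcal F_{nW}]\leqslant\varphi z^{N_n}$, where
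\begin{align*}
\varphi&=\big(e^{-\sigma W}+(1-e^{-\sigma W})/z\big)e^{\Lambda W(z-1)}\\
&=1-\theta W+O(W^2).
\end{align*}
Let $Y_n=n-\max\{m\leqslant n:N_m=0\}$. Since $N\leqslant z^{N-1}$ for integers $N\geqslant1$, we obtain, for $g\geqslant1$,
\[
\E[N_n\ind\{Y_n=g\}]\leqslant\chi\varphi^{g-1},
\]
where $\chi=\E[z^{C_0-1}\ind\{C_0\geqslant1\}]=\Lambda W+O(W^2)$.

A mismatch of duration $u$ has AoII at most $f(u)=(e^{k_1u}-1)/k_1$. At a time $t\in[nW,nW+W)$, at most $N_n$ current mismatches began by time $nW$, and each has lasted at most $(Y_n+1)W$. At most $C_n$ began later. Therefore
\[
\sum_i\E[x_i(t)]\leqslant\chi\sum_{g\geqslant1}\varphi^{g-1}f(gW+W)+\Lambda Wf(W).
\]
Since $k_1<\theta$, the geometric series converge for small $W$. As $W\to0$, the bound tends to $\Lambda/(\theta(\theta-k_1))$.

\section{Proof of Theorem \ref{t4}}\label{aF}
Put $w_m=\ln\frac m{m-p_c}$, so that $w_1=\ell$. Let $I(r)=1-r+r\ln r$ on $[0,1]$, with $I(0)=1$. For $\lambda\geqslant0$,
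\begin{equation}\label{leg}
\min_{0\leqslant r\leqslant1}\,[I(r)+\lambda r]=1-e^{-\lambda},
\end{equation}
and the minimum is attained at $r=e^{-\lambda}$.

\subsubsection{Proof of Part (i)}
Suppose that \eqref{outer} fails. Fix $s<t$ and condition throughout on $\mathcal G$, defined as in Appendix \ref{aB}. Let $A^*(u)$ now be the set of sources that would be on at $u$ if all their transmissions ending in $(s,u)$ were reported lost. Whether $j\in A^*(u)$ depends only on the unmarked channel points of $j$ before $u$.

Let $J_S$ count the channel points $u\in(s,t]$ of sources $j\in S$ at which $A^*(u)\cap S=\{j\}$. If all their marks exceed $p_c$, the first-delivery argument of Appendix \ref{aB} shows that no member of $S$ delivers. Hence
\begin{equation}\label{JS}
\E[Z_i(s,t)]\geqslant e^{k_i(t-s)}\,\E[e^{-\ell J_S}]\quad\text{for }i\in S.
\end{equation}

We use two standard facts on point processes \cite[Chs.\ VI and II]{bremaud}. First, take independent Poisson processes of rate $\mu$ on $(s,t]$, and let $r_j$ be predictable with values in $[p_e,1]$. Put
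\[
L_j=e^{\mu\int_s^t(1-r_j(u))\dd u}\prod_{u\text{ a point of }j}r_j(u).
\]
For any $B\subseteq[M]$, the product $\prod_{j\in B}L_j$ is a probability density. Under it, process $j$ has intensity $\mu r_j$ for $j\in B$, and intensity $\mu$ otherwise. Second, point processes without common points whose intensities in a common filtration are constant are independent Poisson processes.

Take $r_j(u)=1-p_c/|A^*(u)|$ if $j\in A^*(u)$, and $r_j(u)=1$ otherwise. Let $Q$ have density $\prod_{j\in[M]}L_j$. By the two facts, the density $\prod_{j\notin S}L_j$ leaves the joint law of the channel points of $S$ unchanged. Since $J_S$ depends only on those points,
\[
\E[e^{-\ell J_S}]=\E\Big[e^{-\ell J_S}\prod_{j\notin S}L_j\Big]=\E_Q\Big[e^{-\ell J_S}\prod_{j\in S}L_j^{-1}\Big].
\]
Apply Jensen's inequality, and evaluate the means of $J_S$ and $\ln L_j$ from the $Q$-intensities. This gives
\begin{equation}\label{jen}
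\ln\E[e^{-\ell J_S}]\geqslant-\mu\,\E_Q\int_s^t\gamma_S(A^*(u))\dd u.
\end{equation}
Here $\gamma_S(\emptyset)=0$ and, with $r=1-p_c/|A|$,
\[
\gamma_S(A)=|A\cap S|\,I(r)+\ell r\,\ind\{|A\cap S|=1\}.
\]

The measure $Q$ is the same for all $S$, so we can average \eqref{jen} over $S$. For nonempty $S$, let
\[
y(S)=\int_0^\infty(1-e^{-v})^{|S|}e^{-(M-|S|)v}\,\frac{e^{p_cv}-1}{v(e^v-1)}\dd v.
\]
If $j\in A$ and $|A|=m$, Frullani's integral gives
\[
\sum_{S:\,S\cap A=\{j\}}y(S)=\int_0^\infty\frac{e^{-(m-p_c)v}-e^{-mv}}v\dd v=w_m.
\]
In particular, the sets containing $j$ have weight $\ell$, and the sets with minimum $m$ have weight $w_m$. For $|A|=m\geqslant1$, we have $r=e^{-w_m}$, and so
\[
\sum_Sy(S)\gamma_S(A)=m\ell\,[I(r)+w_mr]=m\ell(1-r)=p_c\ell.
\]
Combining this with \eqref{JS} and \eqref{jen}, we find
\begin{align*}
&\sum_Sy(S)\ln\E[Z_{\min S}(s,t)]\\
&\qquad\geqslant\Big(\sum_mk_mw_m-\mu p_c\ell\Big)(t-s)\geqslant0.
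\end{align*}
Thus $\E[Z_i(s,t)\mid\mathcal G]\geqslant1$ for some $i$. By Lemma \ref{l1}, the protocol is unstable.

\subsubsection{Proof of Part (ii)}
Scale time so that $\mu=1$, and put $\alpha=w_2/\ell\in(0,1)$. Condition \eqref{outer} reads $k_1+\alpha k_2<p_c$. Choose $K_1\geqslant K_2$ with $K_j>k_j$ and $K_1+\alpha K_2=p_c$. Fix an integer $n\geqslant6\ell/K_2$.

\emph{The block rule.} A block has $R$ rounds, and a round has $n$ cells of integer length $\Delta$. Participant $j$ keeps a number $b_j$, initially $0$. In each round, source $1$ is on in the first $\lceil nb_1\rceil$ cells, and source $2$ is on in the last $\lceil nb_2\rceil$ cells. Both counts are clipped to $[0,n]$.

In a cell where it is on, source $j$ counts its $N$ ended transmissions and records $r_j=\min\{N/\Delta,1\}$. Its \emph{score} is $I(r_j)+\ell r_j\in[p_c,1+\ell]$ in such a cell, and $0$ in any other cell. Let $\sigma_j$ be its average score over the round. After the round, it adds $\eta(K_j-\sigma_j)$ to $b_j$, where $\eta\in(0,1)$ is fixed.

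If $b_j\geqslant1$, then $\sigma_j\geqslant p_c\geqslant K_j$. If $b_j\leqslant0$, then $\sigma_j=0$. So $b_j$ always stays in $[-1-\ell,2]$.

\emph{Reduction to a pathwise bound.} Give a cell the \emph{cost} $0$ if nobody is on, $I(r_j)+\ell r_j$ if only $j$ is on, and $I(r_1)+I(r_2)$ if both are on. Given the past, a cell produces specified records and no delivery with probability at most $e^{-\Delta\cdot\text{cost}}$. This follows from the Poisson Chernoff bound and from $p_e^N\leqslant e^{-\ell\Delta r_j}$.

Let $\sigma$ be the average cell cost in a round. A cell has at most $(\Delta+1)^2$ possible records. Hence the block has no delivery with probability at most
\begin{equation}\label{types}
(\Delta+1)^{2nR}\exp\Big(-n\Delta\min\sum_{\text{rounds}}\sigma\Big),
\end{equation}
where the minimum is over all sequences of records. Below, implied constants do not depend on $\eta$, $R$ or $\Delta$.

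If $S=\{j\}$, then $\sigma=\sigma_j$. Summing the updates of $b_j$ gives $\sum\sigma\geqslant RK_j-2/\eta$.

If $S=\{1,2\}$, let $b=b_1+b_2$ at the start of a round, and let $D=K_1+K_2-\sigma_1-\sigma_2$. The round changes $b$ by $\eta D$. There are two overlapping cases.

I). If $b\geqslant1$, every cell is used. Consider $1-\alpha$ times the cost of a cell plus $\alpha$ times its two scores. By \eqref{leg}, this is at least $1-e^{-\ell}=p_c$ when one source is on. It is at least $2(1-e^{-\alpha\ell})=p_c$ when both are on. Thus $(1-\alpha)\sigma+\alpha(\sigma_1+\sigma_2)\geqslant p_c$, that is,
\[
\sigma\geqslant K_1+\frac{\alpha}{1-\alpha}D.
\]

II). If $b\leqslant1+1/n$, at most three cells are shared. In a shared cell, the two scores exceed the cost by at most $2\ell$ in total. Thus
\[
\sigma\geqslant\sigma_1+\sigma_2-6\ell/n\geqslant K_1-D.
\]

Let $f(b)$ equal $-1$ for $b\leqslant1$, equal $\alpha/(1-\alpha)$ for $b\geqslant1+1/n$, and be linear in between. A convex combination of the two cases gives $\sigma\geqslant K_1+f(b)D$ in every round. Let $\Phi$ be an antiderivative of $f$. Since $f$ is Lipschitz and $D$ is bounded,
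\[
f(b)D=\frac{\Phi(b+\eta D)-\Phi(b)}{\eta}+O(\eta).
\]
The first term telescopes over the rounds, so $\sum\sigma\geqslant R(K_1-O(\eta))-O(1/\eta)$.

Choose $\eta$ small, then $R$ large, and then $\Delta$ large. For each nonempty $S$, the bound \eqref{types} is then less than $e^{-k_{\min S}W}$, where $W=Rn\Delta$. This is \eqref{block}.

\subsubsection{Proof of Part (iii)}
We have $w_1\geqslant p_c\ell$ and $w_m\geqslant p_c/m$. Hence $\sum_mw_m\geqslant p_c(\ell+\ln M-1)$, and part (i) gives the upper bound in \eqref{asym}.

For the lower bound, let each participant start one transmission at the beginning of the block. It turns off when that transmission or the block ends. With probability at least $1-Me^{-\mu W}$, all transmissions end within the block. The last one is then delivered with probability $p_c$.

Take $\mu W=\ln(M/p_e)+\ln\ln M$. The probability of no delivery is at most
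\[
p_e+p_cMe^{-\mu W}=p_e\Big(1+\frac{p_c}{\ln M}\Big)\leqslant e^{-\ell(1-1/\ln M)},
\]
where we used $p_c\leqslant\ell$. So \eqref{block} holds whenever $kW<\ell(1-1/\ln M)$.

\section{Proof of Theorem \ref{t5}}\label{aG}
Consider the event that every source has no channel point and exactly two changes during its local time $(0,1]$, one in $(0,1/3)$ and one in $(2/3,1)$. Its probability is positive and does not depend on the switch-on times. We condition on it throughout, which keeps the expected AoII uniformly bounded. Each source is then urgent at local time $1$, with $x_j\geqslant1/3$.

Define $A^*$ as in Appendix \ref{aF}, with all transmissions reported lost from the start. The memberships of different sources in $A^*$ are independent. Let $a_j(t)$ be the probability that $j\in A^*$ at its local time $t$.

Let $J$ count the channel points $u\leqslant T$ of sources $j$ at which $A^*(u)=\{j\}$. By Jensen's inequality, there is no delivery up to time $T$ with probability at least $e^{-\ell\E[J]}$. Also,
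\[
\E[J]\leqslant\mu\int_0^T\Pr[|A^*(t)|=1]\dd t.
\]
If $\tau_j=0$ and there is no delivery, then $x_j(T)\geqslant e^{k(T-1)}/3$ for $T\geqslant1$. Put $\kappa=k/(\mu\ell)$. Uniform boundedness gives a constant $C$ such that
\begin{equation}\label{solo}
\int_0^T\Pr[|A^*(t)|=1]\dd t\geqslant\kappa T-C
\end{equation}
for all $T$ and all switch-on times with $\min_j\tau_j=0$. Switching on only source $j$ before time $T$ yields $\int_0^Ta_j(t)\dd t\geqslant\kappa T-C$.

Put $\Gamma=1+\ln M$ and $\alpha=\ln M/(M-2)<1$. Suppose, contrary to the claim, that $\kappa>\Gamma\alpha$. Let $\tau_1=0$, and draw $\tau_2,\dots,\tau_M$ independently from the nonincreasing density
\[
\rho(s)=\frac1{\Gamma\max\{s,T/M\}},\qquad0\leqslant s\leqslant T.
\]
For $j\geqslant2$, $t\in[T/M,T]$ and large $T$,
\[
\Pr[j\in A^*(t)]=\int_0^t\rho(s)a_j(t-s)\dd s\geqslant\frac{\kappa t-C}{\Gamma t}\geqslant\alpha.
\]
These $M-1$ events are independent, and $|A^*(t)|=1$ requires that at most one of them occurs. Hence
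\[
\Pr[|A^*(t)|=1]\leqslant(1-\alpha)^{M-2}\big(1+(M-2)\alpha\big)\leqslant\frac\Gamma M.
\]
Average \eqref{solo} over the switch-on times, bound the integrand by $1$ on $[0,T/M]$, and let $T\to\infty$. We obtain $\kappa\leqslant(2+\ln M)/M$. This is less than $\Gamma\alpha$, because $\ln^2M>2$ for $M\geqslant5$. The contradiction proves the theorem.

\end{document}
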